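# NP-hardness of one-dimensional spike deconvolution: a fixed Gaussian kernel, on and off the grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—The standard hardness proofs for ℓ₀ minimization encode a combinatorial problem in the dictionary, so they do not apply to a prescribed blur. This paper proves hardness with the kernel fixed. For a Gaussian of fixed width and a regular grid with slightly more points than samples, the constrained and penalized problems are NP-hard, with or without non-negativity. Approximating the best K-term error on n grid points within a factor $2^{n^{1-\delta}}$ is also NP-hard. Without a grid, the non-negative problems are NP-hard for Gaussian, exponential and ideal low-pass atoms, and for a broad class of smooth, rapidly decaying kernels when the sampling is fine and the positions are bounded. The construction also gives the NP-hardness of maximum likelihood for mixtures of unit-variance Gaussians on the real line, with sample multiplicities written in binary. The number of spikes is unbounded and the data have polynomially many bits, so these are results of weak NP-hardness.**

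## I. INTRODUCTION

Spike deconvolution recovers a few point sources from blurred samples, as in spectroscopy or microscopy. For the Gaussian kernel $h(t)=e^{-t^2/(2\sigma^2)}$ and candidate positions $t_0,\dots,t_{n-1}$, the dictionary is

$$A_{ij}=h(i-t_j),\qquad 0\le i<m,\quad 0\le j<n. \tag{1}$$

Data $\boldsymbol y\in\mathbb R^m$ are then fitted by solving one of the problems

$$\min_{\|\boldsymbol y-A\boldsymbol x\|_2\le\epsilon}\|\boldsymbol x\|_0 \qquad (\ell_0C)$$

$$\min_{\|\boldsymbol x\|_0\le K}\|\boldsymbol y-A\boldsymbol x\|_2^2 \qquad (\ell_0C')$$

$$\min_{\boldsymbol x}\ \|\boldsymbol y-A\boldsymbol x\|_2^2+\lambda\|\boldsymbol x\|_0. \qquad (\ell_0P)$$

As in [1], the names $(\ell_0C+)$, $(\ell_0C'+)$ and $(\ell_0P+)$ indicate the additional constraint $\boldsymbol x\ge0$.

When $A$ is arbitrary, the first two problems are NP-hard by [2, 3], and Nguyen, Soussen, Idier and Djermoune [1] treated the other four. Such results are often cited to justify heuristics for deconvolution. In their proofs, however, $A$ is the incidence matrix of a set system.

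Several facts suggest that (1) could be easier. Clustering on the line is solved by dynamic programming [4], and so is ℓ₀ deconvolution with a one-sided exponential kernel [5]. Moreover, the Gaussian kernel is totally positive, and sufficiently sparse non-negative signals can be recovered from noiseless data by convex programming, without any separation condition [6–8]. To the best of our knowledge, the complexity of the noisy problem was unknown.

Here we show that all six problems are NP-hard for the dictionary (1) on a regular grid. The matrix depends only on its dimensions, and the combinatorial instance is carried by $\boldsymbol y$. We then show that the non-negative problems remain NP-hard when the positions are continuous unknowns. In that proof non-negativity is the tool that creates the hardness, because it lets the data forbid all positions outside a chosen finite set.

Section II deals with regular grids. Section III deals with continuous positions, including low-rank Toeplitz approximation and Gaussian mixtures. Section IV states the limits of the results.

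## II. HARDNESS ON A REGULAR GRID

### A. Background and conventions

All reductions start from SUBSET SUM, which is NP-complete [9]. Given positive integers $b_1,\dots,b_d$ and $B$, with $d\ge2$, it asks whether some subfamily of the $b_i$ sums to $B$. Each reduction outputs rational data and two rational thresholds $\theta_1<\theta_2$. The optimal value is at most $\theta_1$ for yes-instances and at least $\theta_2$ for no-instances.

The width $\sigma>0$ is fixed and computable in polynomial time. One may take $\sigma$ rational, or $h(t)=2^{-t^2}$. We call a quantity *moderate* if its modulus has an explicit bound $2^P$, where $P$ is polynomial in the length of the SUBSET SUM instance. The real numbers in our constructions come from kernel values and elementary functions through polynomially many arithmetic operations. All intermediate results and inverses of divisors are moderate, so these numbers can be evaluated to polynomially many bits in polynomial time. Unmarked norms are Euclidean.

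The next lemma handles the three formulations together. A signal is *admissible* if it satisfies the sign constraint, if any.

**Lemma II.1.** *Let $F(\boldsymbol x)=\|\boldsymbol y-A\boldsymbol x\|^2$. Suppose that one can compute $\boldsymbol y$, $K$, $\Theta$ and $\eta>0$ in polynomial time, with $\|\boldsymbol y\|$, $\Theta$, $\eta$ and $1/\eta$ moderate, such that:*

- *$F\ge\Theta$ for all admissible signals;*
- *for a yes-instance, $F\le\Theta+\eta/(2K+2)$ for some admissible signal with at most $K$ spikes;*
- *for a no-instance, $F\ge\Theta+\eta$ for all such signals.*

*Then the three formulations are NP-hard, the penalized one for every fixed rational $\lambda>0$.*

*Proof.* For the constrained problems, use $K$, or take $\epsilon^2$ close to $\Theta+3\eta/4$. The latter is at least $\eta/4$ for a yes-instance, so instances for which it is near zero or negative can be rejected.

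For the penalized problem, rescale $\boldsymbol y$ so that $\eta=\lambda(K+1)$. A yes-instance has value at most $\Theta+\lambda(K+1/2)$. For a no-instance, every signal costs at least $\Theta+\lambda(K+1)$, whether or not it has more than $K$ spikes.

Replacing $\boldsymbol y$ by a rational vector $\boldsymbol y'$ changes $\sqrt F$ by at most $\|\boldsymbol y-\boldsymbol y'\|$, uniformly in $\boldsymbol x$. Polynomially many bits therefore preserve the gaps. ∎

### B. Existing analyses

Beyond [1–3], hardness is known for approximate solutions [10, 11], for concave penalties [12] and under a coherence bound [13]. All these reductions build the matrix from the instance.

The closest idea to ours comes from work on Vandermonde matrices and Reed–Solomon codes [14–16]. If $K$ nodes must satisfy $K+1$ moment equations, the last equation can express a subset-sum condition on the nodes. We reuse this idea, but three difficulties arise here. The weights in those constructions are not required to be non-negative. Their nodes are designed for the reduction, whereas a regular grid in (1) imposes a geometric progression. Finally, their nodes belong to a finite list, whereas off-grid positions move freely.

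### C. A linear form with prescribed signs

For a finite set $T\subset\mathbb R$, let $e_k(T)$ be its $k$-th elementary symmetric function, and let

$$\Lambda_T(X)=\prod_{s\in T}(s-X)=\sum_k e_k(T)(-X)^{|T|-k}.$$

**Lemma II.2.** *Let $U\ne\emptyset$ and $V$ be disjoint finite sets of positive numbers. Let $N\ge1$, $Z\ge1$, $c_0\in\mathbb R$ and $c_1,\dots,c_N\ge0$. Put $\Psi(S)=\sum_{k=0}^Nc_ke_k(S)$. There is a linear form $\ell$ on the polynomials of degree at most $|U|+N$ such that, for every $T\subset U\cup V$ with $|U|+N$ elements:*

*(a) if $U\not\subset T$, then $|\ell(\Lambda_T)|\ge Z$;*

*(b) if $T=U\cup S$ with $S\subset V$, then $\ell(\Lambda_T)=\Psi(S)$, and $\ell(\Lambda_{T\setminus s})\ge c_Ne_N(S)/s$ for $s\in S$;*

*(c) if $U\subset T$ and $u\in U$, then $\ell(\Lambda_{T\setminus u})$ has the sign of $\Lambda_{T\setminus u}(u)$ and modulus at least $Z$.*

*Proof.* Write $U=\{u_1,\dots,u_r\}$. Let $\tilde\ell$ vanish on polynomials of degree less than $r$ and satisfy $\tilde\ell((-X)^{N-k}\Lambda_U)=c_k$ for $0\le k\le N$. Choose $H_1\ge1$ that bounds $|\tilde\ell(\Lambda_{T'})|$ and $|\Lambda_{T'}(u)|^{\pm1}$ for all $T'\subset U\cup V$ with $|T'|\le r+N$ and all $u\in U\setminus T'$. Define

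$$\ell(P)=\tilde\ell(P)+\sum_{i=1}^rQ^iP(u_i),\qquad Q=H_1(Z+rH_1).$$

Suppose that $U\not\subset T'$, and let $i$ be the largest index with $u_i\notin T'$. The term $Q^i\Lambda_{T'}(u_i)$ has modulus at least $Q^{i-1}(Z+rH_1)$. The other terms of $\ell(\Lambda_{T'})$ total at most $rH_1Q^{i-1}$. This proves (a) and (c).

In case (b) the point evaluations vanish. Hence $\ell(\Lambda_T)=\Psi(S)$, and $\ell(\Lambda_{T\setminus s})=\sum_{k\ge1}c_ke_{k-1}(S\setminus s)\ge c_Ne_N(S)/s$. ∎

We call $S$ *even* if each $s\in S$ exceeds an even number of elements of $T=U\cup S$. This means that $\Lambda_{T\setminus s}(s)>0$ for all $s\in S$.

### D. New analysis of Gaussian deconvolution

We consider two regular grids:

$$t_j=j-\lfloor(n-m)/2\rfloor\qquad\text{or}\qquad t_j=j\,\frac{m-1}{n-1}. \tag{2}$$

The first gives a Toeplitz matrix, with a few sources beyond each end of the observation window. The second keeps all sources inside the window.

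**Theorem II.3.** *Fix $\sigma$, $0<\delta<1$ and one of the grids (2). For the dictionary (1), the six problems of Section I are NP-hard, the penalized ones for every fixed rational $\lambda>0$. It is also NP-hard to approximate the optimal value of $(\ell_0C')$ or $(\ell_0C'+)$ within a factor $2^{n^{1-\delta}}$. Both statements hold even if $m<n\le m+n^\delta$.*

The proof has four steps: (1) encode SUBSET SUM in a geometric progression; (2) construct the data; (3) bound the error for no-instances; (4) construct a non-negative fit for yes-instances.

*1) Encoding in a geometric progression:* Let $L\ge6$ be an even integer, to be chosen last. Set

$$N=2d,\qquad n=(d-1)L+5,\qquad K=n-N,\qquad m=K+1.$$

The grid step $\Delta$ lies in $[1/2,1]$, so $\rho=e^{\Delta/\sigma^2}$ lies in a fixed compact subset of $(1,\infty)$. In this step, all moderate bounds are independent of $L$.

For $1\le i\le d$, let $j_i=(d-i)L+2$. Define

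$$V=\{\rho^{j_i+z}:\ 1\le i\le d,\ z=\pm1,\pm2\},\qquad U=\{1,\rho,\dots,\rho^{n-1}\}\setminus V.$$

The node $\rho^{j_i+z}$ has *level* $i$ and *offset* $z$. A set $S\subset V$ is *regular* if it has exactly two nodes at each level $i$, with opposite offsets $\pm z_i$, where $z_i\in\{1,2\}$. Such a set represents the subfamily $\{b_i:z_i=2\}$.

A regular set is even. Indeed, the number of elements of $U\cup S$ below $\rho^j\in S$ is $j$ minus the number of smaller elements of $V\setminus S$. Each lower-lying level contains two such elements. The level of $\rho^j$ contains $0,1,1,2$ of them when the offset is $-2,-1,1,2$, respectively. Since each $j_i$ is even, the count is even.

For any $S\subset V$ with $N$ elements, put

$$E_k=e_k(S)/\bar e_k,\qquad \bar e_k=\prod_{l=1}^k\rho^{\,j_{\lceil l/2\rceil}}.$$

With $\chi_z=\rho^z+\rho^{-z}$ and a number $C\ge1$ specified below, define

$$\Psi(S)=\sum_{i=1}^dC^i(E_{2i}-1)+\sum_{i=1}^db_i\,\frac{E_{2i-1}-\chi_1}{\chi_2-\chi_1}-B. \tag{3}$$

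This has the form required in Lemma II.2. We claim that there is a moderate $\Gamma$ such that, whenever $\rho^L\ge\Gamma$:

- a yes-instance has a regular $S$ with
$$|\Psi(S)|\le\Gamma\rho^{-L}\quad\text{and}\quad E_k\ge1\ \text{ for all }k; \tag{4}$$
- for a no-instance, every $S\subset V$ with $N$ elements satisfies
$$|\Psi(S)|\ge\Gamma^{-1}\sum_{k=0}^NE_k. \tag{5}$$

Let $l_1\le\dots\le l_N$ be the levels of the nodes of $S$, and let $r_k=\sum_{j\le k}(l_j-\lceil j/2\rceil)$. Then $E_k$ is a sum of at most $4^d$ terms $\rho^{-\alpha L+\beta}$, where $\alpha\ge r_k$ is an integer and $\beta$ is a sum of offsets, so $|\beta|\le4d$. At least one term has $\alpha=r_k$. There are two cases.

*a) Case where some $r_k<0$:* Then $E_k\ge\rho^{L-4d}$. By (3), $\Psi(S)\ge\gamma\sum_kE_k-\gamma'$, where $\gamma>0$ and both $1/\gamma$ and $\gamma'$ are moderate. This gives (5) for a sufficiently large moderate $\Gamma$.

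*b) Case where all $r_k\ge0$:* Let $E_k^0$ be the sum of the terms with $\alpha=0$, and let $\Psi^0$ be the corresponding value of (3). With $H_0=4^d\rho^{4d}$, we have

$$E_k\le H_0,\qquad 0\le E_k-E_k^0\le H_0\rho^{-L}. \tag{6}$$

If $r_{2i}>0$, then $E_{2i}^0=0$. If $r_{2i}=0$, then $r_{2i-1}\ge0$ gives $l_{2i}\le i$, and for $i<d$, $r_{2i+1}\ge0$ gives $l_{2i+1}\ge i+1$. In that situation $E_{2i}^0$ is the single term $\rho^\beta$, where $\beta$ is the sum of the offsets of the first $2i$ nodes. Thus $E_{2i}^0$ either equals 1 or differs from 1 by at least $1-1/\rho$.

Choose a moderate $C$ such that, throughout the range of $\rho$,

$$C(1-1/\rho)\ge1+dH_0+B+\frac{H_0+\chi_1}{\chi_2-\chi_1}\sum_ib_i.$$

If some $E_{2i}^0\ne1$, the largest such index dominates (3), and $|\Psi^0|\ge1$.

By the preceding description, all the $E_{2i}^0$ equal 1 exactly when $S$ is regular. Then $E_{2i-1}^0=\chi_{z_i}$ and

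$$\Psi^0=\sum_{i:\,z_i=2}b_i-B.$$

Together with (6), these facts prove (4) and (5).

*2) Construction of the data:* Since $t_j=t_0+j\Delta$, we have

$$A_{ij}=\gamma_i\,(\rho^j)^i\,h(t_j),\qquad \gamma_i=h(i)e^{it_0/\sigma^2}.$$

For a polynomial $P=\sum_{i\le K}p_iX^i$, let $\nu(P)=(p_i/\gamma_i)_i\in\mathbb R^m$. Define

$$\omega=\max_{0\le k\le N}\bar e_k\,\|\nu(X^{N-k}\Lambda_U)\|.$$

Apply Lemma II.2 to (3), with a moderate $Z\ge1$ exceeding $\|\nu(\Lambda_T)\|/(\Gamma\omega)$ for every $T\subset U\cup V$ of size $K$. Set $y_i=\gamma_i\ell(X^i)$. If $\boldsymbol a_j$ denotes the $j$-th column of $A$, then

$$\langle\nu(P),\boldsymbol a_j\rangle=h(t_j)P(\rho^j),\qquad \langle\nu(P),\boldsymbol y\rangle=\ell(P). \tag{7}$$

The columns corresponding to a set $T$ of $K$ nodes are independent. They span the hyperplane with normal $\nu(\Lambda_T)$, whose distance to $\boldsymbol y$ is

$$|\ell(\Lambda_T)|\,/\,\|\nu(\Lambda_T)\|. \tag{8}$$

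All nodes are positive, so every $\Lambda_T$ has non-negative coefficients in powers of $-X$. There is therefore no cancellation in the identities

$$\Lambda_{U\cup S}=\sum_ke_k(S)(-X)^{N-k}\Lambda_U,\qquad \Lambda_T=s\Lambda_{T\setminus s}+(-X)\Lambda_{T\setminus s}.$$

Consequently,

$$\omega\min_kE_k\le\|\nu(\Lambda_{U\cup S})\|\le\omega\sum_kE_k,\qquad s\,\|\nu(\Lambda_{T\setminus s})\|\le\|\nu(\Lambda_T)\|. \tag{9}$$

*3) Lower bound for a no-instance:* If $U\not\subset T$, the distance (8) is at least $1/(\Gamma\omega)$ by the choice of $Z$. If $T=U\cup S$, the same bound follows from (5) and (9). Hence every real $\boldsymbol x$ with $\|\boldsymbol x\|_0\le K$ satisfies $\|\boldsymbol y-A\boldsymbol x\|\ge1/(\Gamma\omega)$.

*4) Construction of a non-negative fit for a yes-instance:* Take $S$ as in (4), and let $T=U\cup S$. Write the orthogonal projection of $\boldsymbol y$ onto the corresponding hyperplane as $A\boldsymbol x$, with $\boldsymbol x$ supported on $T$. By (4), (8) and (9),

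$$\|\boldsymbol y-A\boldsymbol x\|\le\Gamma\rho^{-L}/\omega.$$

For $s=\rho^j\in T$, equation (7) gives

$$x_j\,h(t_j)\,\Lambda_{T\setminus s}(s)=\ell(\Lambda_{T\setminus s})-\langle\nu(\Lambda_{T\setminus s}),\boldsymbol y-A\boldsymbol x\rangle.$$

By (8) and (9), the last term has modulus at most $|\Psi(S)|/s\le1/s$. The term $\ell(\Lambda_{T\setminus s})$ has modulus at least $1/s$ and the sign of $\Lambda_{T\setminus s}(s)$. For $s\in U$, this is Lemma II.2(c), since $s\ge1$. For $s\in S$, it is Lemma II.2(b), since $S$ is even and $c_Ne_N(S)=C^dE_N\ge1$. Therefore $\boldsymbol x\ge0$.

The bounds on the squared errors in steps 3 and 4 differ by a factor $\rho^{2L}/\Gamma^4$. Since $L\le n\le dL$, a polynomially large $L$ makes this factor exceed both $2K+2$ and $2^{1+n^{1-\delta}}$. It also ensures that $n-m=2d-1\le n^\delta$. Lemma II.1 with $\Theta=0$, and the rounding argument in its proof, complete the proof of Theorem II.3. ∎

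## III. HARDNESS OF NON-NEGATIVE PROBLEMS WITHOUT A GRID

### A. Least-squares problems

Let $\boldsymbol a(t)\in\mathbb R^m$ be a family of atoms. We replace $A\boldsymbol x$ by $\sum_kx_k\boldsymbol a(t_k)$, where both the amplitudes $x_k>0$ and the positions $t_k$ are unknown. The number of spikes replaces $\|\boldsymbol x\|_0$, and minima are understood as infima. Lemma II.1 applies unchanged.

**Theorem III.1.** *The off-grid problems $(\ell_0C+)$, $(\ell_0C'+)$ and $(\ell_0P+)$, the last for every fixed rational $\lambda>0$, are NP-hard for each of the following families:*

*(i) Gaussian atoms $(h(k-t))_{0\le k<m}$, with $t\in\mathbb R$ or with $t\in[0,m-1]$;*

*(ii) exponential atoms $(e^{-kt})_{0\le k<m}$, with $t\ge0$;*

*(iii) low-pass atoms $(1,\cos t,\sin t,\dots,\cos qt,\sin qt)$, with $t\in\mathbb R$;*

*(iv) atoms $(\psi(k/R-t))_{|k|\le R^2}$, with $t\in[-1,1]$ and the integer $R$ part of the input. Here $\psi$ is any fixed continuous real kernel, computable in polynomial time, such that $\int\psi\ne0$ and $|\psi(t)|+|\hat\psi(t)|=O(e^{-|t|^c})$ for some $c>0$.*

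The reduction uses one bright spike and a tight cluster of faint ones. A perturbation of the data adds a squared polynomial to the cost of each position, which confines the faint spikes near its roots. Squared polynomials are classical certificates of exact non-negative recovery [6, 7]. Here the polynomial has more roots than there are spikes, and choosing among them is the hard problem.

The proof has three steps: (1) construct a hard moment problem; (2) transfer it to atoms that reproduce polynomials; (3) check this property for the four families.

*1) Construction of a moment problem:* Put $J=2d+1$ and $m_i(\mu)=\int v^i\,d\mu(v)$.

**Lemma III.2.** *One can compute numbers $\tau_2,\dots,\tau_J$, a polynomial $g\ge0$ of degree $6d$, and a moderate $\Gamma\ge J$ bounding the $|\tau_i|$ and the sum of the moduli of the coefficients of $g$, with the following property. For any $M\ge\Gamma$, put $\tau_0=M$, $\tau_1=0$ and*

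$$D(\mu)=\sum_{i=0}^J(m_i(\mu)-\tau_i)^2+\int g\,d\mu.$$

*(a) For a yes-instance, some non-negative measure on at most $2d$ points of $[-\Gamma,\Gamma]$ has $m_0=M$, $m_2\le\Gamma$ and $D\le\Gamma/M$.*

*(b) For a no-instance, every non-negative measure on at most $2d$ real points has $D\ge1/\Gamma$.*

*Proof.* Let $B'=1+B+\sum_ib_i$. Apply Lemma II.2 with $N=d$, $Z=1$ and

$$V=\{3^iB',\ 3^iB'+b_i:\ 1\le i\le d\},\qquad U=\{2\cdot3^iB':\ 1\le i<d\},$$

$$\Psi(S)=e_1(S)-B-B'\sum_{i=1}^d3^i.$$

Uniqueness of base-3 expansions shows that the integer $\Psi(S)$ vanishes exactly when $S$ contains one node of each pair and the selected $b_i$ sum to $B$. Such a set is even. Define $\tau_i=\ell(X^{i-2})$ for $2\le i\le J$, and $g=X^2\Lambda_{U\cup V}^2$. Note that $\tau_2=\ell(1)>0$.

(a) Take $T=U\cup S$ with $\Psi(S)=0$. The weights $w_s=\ell(\Lambda_{T\setminus s})/\Lambda_{T\setminus s}(s)$ are non-negative. Moreover, $\ell(P)=\sum_{s\in T}w_sP(s)$ whenever $\deg P\le2d-1$, because this holds on the basis formed by $\Lambda_T$ and the $\Lambda_{T\setminus s}$.

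Place mass $w_s/s^2$ at each of the $2d-1$ points $s\in T$. Add a mass $M'$ at a point $v_0$, chosen so that $m_0=M$ and $m_1=0$. For $M\ge4\tau_2$, we have $M'\ge M/2$, $|v_0|\le1$ and $M'v_0^2\le2\tau_2^2/M$. Only this last point contributes to the errors in $m_2,\dots,m_J$ and to $\int g\,d\mu$. This proves (a) for a suitable moderate $\Gamma$.

(b) Suppose that $D(\mu)=\theta^2\le1$. Then $m_0\ge M-1$ and $m_2\le\tau_2+1$. If $M>4\tau_2+5$, some support point therefore has modulus less than $1/2$.

The nodes are distinct positive integers. That support point is at distance more than $1/2$ from every node, and each other support point is at distance less than $1/2$ from at most one node. Choose a set $T$ of $2d-1$ nodes containing all nodes so approached. The remaining $d$ nodes are at distance at least $1/2$ from the support, so $|\Lambda_T|\le2^d|\Lambda_{U\cup V}|$ there. By the Cauchy–Schwarz inequality,

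$$\Big|\int v^2\Lambda_T\,d\mu\Big|\le2^d\Big(m_2\int g\,d\mu\Big)^{1/2}\le2^d\sqrt{\tau_2+1}\;\theta.$$

This integral differs from $\ell(\Lambda_T)$ by at most $\theta$ times the sum of the moduli of the coefficients of $\Lambda_T$. For a no-instance, $|\ell(\Lambda_T)|\ge1$. Hence $1/\theta$ is moderate, uniformly in $M$. ∎

*2) Transfer to a family of atoms:* We may reparametrize the atoms by a variable $u$ and multiply each by a positive factor. Suppose that the range of $u$ then contains $[-u_0,u_0]$, with $1/u_0$ moderate. Suppose also that we can compute vectors $\boldsymbol\nu_0,\dots,\boldsymbol\nu_{6d}$ and a moderate $H\ge1$ such that

$$\begin{aligned}&|\langle\boldsymbol\nu_i,\boldsymbol a(u)\rangle-u^i|\le\zeta\ \text{ for all }u,\qquad \|\boldsymbol\nu_i\|\le H,\\ &\|\boldsymbol a^{(j)}(u)\|\le H\ \text{ for }|u|\le u_0,\ 0\le j\le J+1.\end{aligned} \tag{10}$$

The required accuracy is $\zeta=\xi^{20d}$, where $\xi=1/(\Gamma_1H^2)$. Here $\Gamma_1$ is a sufficiently large moderate number, independent of $H$.

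Put $M=\xi^{-6d-1}$ and $K=2d$. Represent a spike train by a measure $\mu$ in the variable $v=u/\xi$, with output $\mathcal A\mu=\int\boldsymbol a(\xi v)\,d\mu(v)$.

Let $\mu_0$ be the signed measure on $\{0,\dots,J\}$ with moments $\tau_0,\dots,\tau_J$. It equals $M\delta_0$ plus a measure of moderate total variation that does not depend on $M$. In particular, its total variation is at most $2M$. Writing $g=\sum_ig_iX^i$ and $\zeta'=\Gamma\xi^{-6d}\zeta$, define

$$\boldsymbol p=\sum_ig_i\xi^{-i}\boldsymbol\nu_i+2\zeta'\boldsymbol\nu_0,\qquad \boldsymbol y=\mathcal A\mu_0-\boldsymbol p/2.$$

By (10), $\langle\boldsymbol\nu_0,\boldsymbol a\rangle\in[1/2,3/2]$ and

$$g(v)\le\langle\boldsymbol p,\boldsymbol a(\xi v)\rangle\le g(v)+4\zeta'.$$

Expanding the squared error gives

$$F(\mu)=\Theta+\|\mathcal A(\mu-\mu_0)\|^2+\langle\boldsymbol p,\mathcal A\mu\rangle, \tag{11}$$

where $\Theta=\|\boldsymbol p\|^2/4-\langle\boldsymbol p,\mathcal A\mu_0\rangle$. Since $\mu\ge0$, we have $F\ge\Theta$. Set $\eta=\xi^{2J+1}$.

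*a) Case of a no-instance:* Suppose that a train with at most $K$ spikes has $F<\Theta+\eta$. Then $\int g\,d\mu<\eta$ and $\|\mathcal A(\mu-\mu_0)\|<\sqrt\eta$. Testing against $\boldsymbol\nu_0$ gives $m_0(\mu)\le2(3M+H\sqrt\eta)\le8M$. Testing against $\boldsymbol\nu_i$ then gives, for $i\le J$,

$$\xi^i|m_i(\mu)-\tau_i|\le H\sqrt\eta+10M\zeta\le2H\sqrt\eta.$$

Thus $D(\mu)\le(4(J+1)H^2+1)\xi<1/\Gamma$, contrary to Lemma III.2(b).

*b) Case of a yes-instance:* Take the measure of Lemma III.2(a). Its positions are allowed because $\xi\Gamma\le u_0$. Taylor's formula at $u=0$ gives

$$\|\mathcal A(\mu-\mu_0)\|\le3H\sqrt{\Gamma/M}+H\xi^{J+1}\int|v|^{J+1}\,d(\mu+|\mu_0|).$$

The integral is moderate, independently of $M$. Also, $\langle\boldsymbol p,\mathcal A\mu\rangle\le\Gamma/M+4\zeta'M$. Since $d\ge2$, both $1/M$ and $\zeta'M/\Gamma$ are at most $\xi^{2J+2}$. Therefore $F-\Theta\le\Gamma_2H^2\xi^{2J+2}=\eta\,\Gamma_2/\Gamma_1$, where $\Gamma_2$ is moderate and independent of $\Gamma_1$ and $H$. Taking $\Gamma_1\ge(2K+2)\Gamma_2$ gives the hypotheses of Lemma II.1.

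*3) Verification for the four families:* In (i)–(iii), take $q=3d$ and $m=2q+1$, and use the following variables.

- In (i), take $u=e^{(t-q)/\sigma^2}-1$. Then $h(k-t)=h(k-q)h(t-q)(1+u)^{k-q}$.
- In (ii), take $u=2e^{-t}-1$. Then $e^{-kt}=2^{-k}(1+u)^k$.
- In (iii), take $u=\tan(t/2)$. Then $(1+u^2)^qe^{\mathrm ikt}=(1+\mathrm iu)^{q+k}(1-\mathrm iu)^{q-k}$. Omitting $t=\pi$ does not change the infima, by continuity.

After positive rescaling, each atom has the form $W(1,u,\dots,u^{6d})^T$, where $W$ and $W^{-1}$ have moderate entries. The rows of $W^{-1}$ satisfy (10) with no error.

For (iv), write $\hat\psi(\omega)=\int\psi(t)e^{-2\pi\mathrm i\omega t}dt$. Fix a rational $0<\omega_0\le1/4$ such that $\hat\psi$ does not vanish on $[-\omega_0,\omega_0]$. Poisson summation gives, uniformly for $|\omega|\le\omega_0$ and $|t|\le1$,

$$\frac1R\sum_{|k|\le R^2}e^{2\pi\mathrm i\omega k/R}\,\psi(k/R-t)=\hat\psi(-\omega)e^{2\pi\mathrm i\omega t}+O(e^{-R^c/2}).$$

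The case $t=0$ computes $\hat\psi(-\omega)$ to the same accuracy. Taking $\omega=j\omega_0/q$, with $|j|\le q=3d$, we recover the family (iii) at the angle $2\pi\omega_0t/q$, up to this error.

The derivatives of $\psi$ satisfy $\|\psi^{(j)}\|_\infty\le\int|2\pi\omega|^j|\hat\psi(\omega)|\,d\omega$, which is moderate for $j\le J+1$. With $u=\tan(\pi\omega_0t/q)$ and the factor $(1+u^2)^q$, we thus obtain (10) with $H=\Gamma_3R$ and error at most $\Gamma_3e^{-R^c/2}$. Here $\Gamma_3$ is moderate and independent of $R$. A polynomially large $R$ makes the error smaller than $(\Gamma_1H^2)^{-20d}$. This proves Theorem III.1. ∎

Low-rank Toeplitz approximation has efficient algorithms when the rank may be increased and some error is allowed [17]. The theorem gives a lower bound for the exact positive semidefinite problem.

**Corollary III.3.** *Given a complex Hermitian Toeplitz matrix and an integer $K$, it is NP-hard to minimize its Frobenius distance to the positive semidefinite Toeplitz matrices of rank at most $K$.*

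*Proof.* By Carathéodory's representation [18], the feasible matrices of order $q+1>K$ are those with entries $\sum_{k\le K}x_ke^{\mathrm i(j-l)t_k}$, where $x_k\ge0$. The problem is therefore (iii), with the coordinates multiplied by the weights $\sqrt{q+1}$ and $\sqrt{2(q+1-j)}$, $1\le j\le q$. These weights only change $W$. The reduction has $K=2d<q$. ∎

### B. Maximum likelihood for Gaussian mixtures on the line

Tosh and Dasgupta [19] proved that maximum likelihood for spherical Gaussian mixtures is NP-hard when the dimension is unbounded. Lemma III.2 gives a result in dimension one. Let $\varphi$ be the standard normal density.

**Theorem III.4.** *Given an integer $K$ and rational sample points $s$ with multiplicities $n_s$ written in binary, it is NP-hard to maximize $\sum_sn_s\log f(s)$ over the mixtures $f=\sum_{k\le K}x_k\varphi(\cdot-t_k)$, where $t_k\in\mathbb R$, $x_k\ge0$ and $\sum_kx_k=1$.*

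The role of $\langle\boldsymbol p,\boldsymbol a\rangle$ in (11) is now played by the gradient function of the likelihood, as studied by Lindsay [20].

*1) Construction of the sample:* Let $R\ge6d$ be a polynomially large integer, to be chosen last. Put $\xi=2^{-R}$, $M=\xi^{-6d-1}$ and $K=2d$. The sample points are $s=k/R$, with $|k|\le R^2$.

Write $g((X-1)/\xi)=\sum_{s=0}^{6d}\tilde g_sX^s$, and set $\tilde g_s=0$ at all other sample points. Define

$$\alpha_s=\frac1{R(1+e^{-R^2})}-\frac{\tilde g_s}{M\varphi(s)},\qquad G_0(s)=\sum_{i=0}^J\binom si\xi^i\tau_i,$$

$$\pi_s=\frac{\alpha_s\varphi(s)G_0(s)}{M_0},$$

where $M_0$ is chosen so that $\sum_s\pi_s=1$. We have $|\tilde g_s|\le\Gamma(2/\xi)^{6d}$ and $\left|\binom si\right|\le R^i$. For large $R$, it follows that

$$\alpha_s\in\Big[\frac1{2R},\frac2R\Big],\qquad G_0(s)\in\Big[\frac M2,2M\Big],\qquad M_0\in\Big[\frac M8,8M\Big],\qquad \pi_s\ge\frac{\varphi(s)}{32R}.$$

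Drop the constraint $\sum_kx_k=1$ and minimize

$$\mathcal L=\sum_kx_k-1-\sum_s\pi_s\log f(s).$$

The optimal rescaling of the $x_k$ has sum 1, so this is equivalent to maximum likelihood with weights $\pi_s$.

Associate with $f$ the measure $\mu$ with masses $M_0x_ke^{-t_k^2/2}$ at the points $(e^{t_k}-1)/\xi$. Then $f=\varphi\,G_\mu/M_0$, where $G_\mu(s)=\int(1+\xi v)^s\,d\mu$. With $\Phi(r)=r-1-\log r\ge0$, substitution gives

$$\mathcal L=\Theta+\sum_s\pi_s\,\Phi\Big(\frac{G_\mu(s)}{G_0(s)}\Big)+\frac1{MM_0}\int g\,d\mu+\sum_kx_k\kappa(t_k), \tag{12}$$

where $\Theta=-\sum_s\pi_s\log(\varphi(s)G_0(s)/M_0)$ and

$$\kappa(t)=1-\frac{\sum_s\varphi(s-t)}{R(1+e^{-R^2})}.$$

By Poisson summation, $R^{-1}\sum_{k\in\mathbb Z}\varphi(k/R-t)$ is within $e^{-R^2}$ of 1. Hence $\kappa\ge0$ on $\mathbb R$. The Gaussian tail bound also gives $\kappa\le e^{-R^2/4}$ on $[-1,1]$. Below, $\Gamma'$ denotes a sufficiently large moderate number independent of $R$.

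*2) Lower bound for a no-instance:* For $i\le J$, the $i$-th forward difference of $G_\mu-G_0$ at 0 equals $\xi^i(m_i(\mu)-\tau_i)$. Let $\beta$ be the maximum of $|G_\mu-G_0|$ on $\{0,\dots,J\}$. Lemma III.2(b) gives

$$\Gamma^{-1}\le(J+1)4^J\xi^{-2J}\beta^2+\int g\,d\mu.$$

One of the two terms is at least $1/(2\Gamma)$. Since $\Phi(r)\ge\min(1,(r-1)^2)/4$, equation (12) yields in either case

$$M^2(\mathcal L-\Theta)\ge\xi^{2J}/(R\,\Gamma'). \tag{13}$$

*3) Construction of a mixture for a yes-instance:* The measure of Lemma III.2(a) corresponds to positions $|t_k|\le1$ and to $\sum_kx_k\le8\sqrt e$. The binomial series gives, at every sample point,

$$|G_\mu(s)-G_0(s)|\le2\sqrt{\Gamma/M}+2(R\xi\Gamma)^{J+1}.$$

We have $\Phi(r)\le(r-1)^2$ for $r\ge1/2$. Moreover, both $1/M$ and $M^2e^{-R^2/4}$ are at most $\xi^{2J+2}$ for large $R$. Thus (12) gives

$$M^2(\mathcal L-\Theta)\le\Gamma'(R\xi)^{2J+2}. \tag{14}$$

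The ratio of the bound (14) to the bound (13) is $\Gamma'^2R^{2J+3}4^{-R}$. It is below $1/2$ for a polynomially large $R$.

Finally, take integers $n_s$ proportional to the $\pi_s$, up to a relative error $\theta$. For a probability mixture, each term $-\log f(s)$ is positive. The normalized objective therefore changes by a factor between $1-\theta$ and $1+\theta$. A moderate $1/\theta$ preserves the gap, and the $n_s$ then have polynomially many bits. ∎

### C. The need for high precision

The gaps above are exponentially small relative to the data. For non-negative Gaussian deconvolution inside the observation window, the next result rules out inverse-polynomial gaps, unless NP has quasi-polynomial time algorithms.

**Proposition III.5.** *Consider family (i), with fixed $\sigma$, positions in $[0,m-1]$ and non-negative amplitudes. For $0<\zeta<1/2$, one can find at most $K$ spikes whose residual norm exceeds the optimum by at most $\zeta\|\boldsymbol y\|$. The running time is polynomial in the input length and in $(m/\zeta)^{\sqrt{\log(m/\zeta)}}$.*

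*Proof.* Normalize $\|\boldsymbol y\|=1$. Only outputs of norm at most 2 matter. Each spike lies within $1/2$ of a sample, so non-negativity bounds the total amplitude by $X=2m/h(1/2)$.

Split the window into intervals of length $w=O(\sqrt{\log(m/\zeta)})$. Neglect the effect of each interval on the samples outside it and its two neighbors. If each interval carries amplitude at most $X$, the output changes by at most $m^{3/2}Xh(w)\le\zeta/8$.

The spikes of one interval now affect $O(w)$ samples. By Carathéodory's theorem, $O(w)$ of these spikes, reweighted, give the same contribution and the same total amplitude. Rounding their positions and amplitudes down, with a step polynomially small in $\zeta/m$, costs another $\zeta/8$.

This leaves $(m/\zeta)^{O(w)}$ configurations per interval. Each term of the squared error involves three consecutive intervals. Dynamic programming with a spike counter finds the best sequence of configurations. ∎

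## IV. CONCLUSION

The hardness of ℓ₀ minimization does not require a dictionary designed for the reduction. A fixed Gaussian kernel on a regular one-dimensional grid suffices for all six problems studied in [1]. For non-negative signals, letting the positions vary continuously does not remove the hardness.

These are worst-case results at high precision, with an unbounded number of spikes. They do not conflict with recovery guarantees for noiseless data or well-separated sources. Three cases are not covered. Theorem II.3 needs more grid points than samples, so it does not apply to a square convolution matrix. Theorem III.1 uses non-negativity in (11), so it does not apply to signed amplitudes. Theorem III.4 uses exponentially large multiplicities, so it leaves open the case where every observation is listed separately.

## REFERENCES

[1] T. T. Nguyen, C. Soussen, J. Idier, and E.-H. Djermoune, "NP-hardness of ℓ₀ minimization problems: revision and extension to the non-negative setting", in *Proc. SampTA*, 2019.

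[2] B. K. Natarajan, "Sparse approximate solutions to linear systems", *SIAM J. Comput.*, vol. 24, no. 2, pp. 227–234, 1995.

[3] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations", *Constr. Approx.*, vol. 13, no. 1, pp. 57–98, 1997.

[4] R. Bellman, "A note on cluster analysis and dynamic programming", *Math. Biosci.*, vol. 18, 1973.

[5] S. Jewell and D. Witten, "Exact spike train inference via ℓ₀ optimization", *Ann. Appl. Stat.*, vol. 12, 2018.

[6] J.-J. Fuchs, "Sparsity and uniqueness for some specific under-determined linear systems", in *Proc. IEEE ICASSP*, 2005.

[7] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming", *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[8] G. Schiebinger, E. Robeva, and B. Recht, "Superresolution without separation", *Inf. Inference*, vol. 7, 2018.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

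[10] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems", *Theoret. Comput. Sci.*, vol. 209, pp. 237–260, 1998.

[11] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard", in *Proc. COLT*, 2015.

[12] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin, "Strong NP-hardness for sparse optimization with concave penalty functions", in *Proc. ICML*, 2017.

[13] A. Çivril, "Sparse approximation is provably hard under coherent dictionaries", arXiv:1702.02885, 2017.

[14] L. Khachiyan, "On the complexity of approximating extremal determinants in matrices", *J. Complexity*, vol. 11, 1995.

[15] O. Goldreich, R. Rubinfeld, and M. Sudan, "Learning polynomials with queries: the highly noisy case", *SIAM J. Discrete Math.*, vol. 13, 2000.

[16] V. Guruswami and A. Vardy, "Maximum-likelihood decoding of Reed–Solomon codes is NP-hard", *IEEE Trans. Inf. Theory*, vol. 51, 2005.

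[17] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, and K. Sheth, "Toeplitz low-rank approximation with sublinear query complexity", in *Proc. SODA*, 2023.

[18] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*, University of California Press, 1958.

[19] C. Tosh and S. Dasgupta, "Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard", *J. Mach. Learn. Res.*, vol. 18, 2018.

[20] B. G. Lindsay, "The geometry of mixture likelihoods: a general theory", *Ann. Statist.*, vol. 11, 1983.
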